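\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Htwo}{\mathbb{H}^2}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title[Separating Walks With Jumps]{Separating Walks With Jumps: the sharp resolution for right-angled walks in the hyperbolic plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A walk with jumps follows geodesics in $\Htwo$ at speed $s$, and at finitely many times is displaced sideways by a distance $\ell$. We consider right-angled walks with common initial data and duration whose jumps are at least $R$ apart in time. In a 2024 preprint, DeBlois, Einstein and Victor state that two such walks have different endpoints if they are distinct to an explicit resolution $\epsilon_0$. We give a short proof, based on an invariant half-plane, that a resolution $\epsilon$ suffices whenever $e^{sR}(1-e^{-s\epsilon})+e^{s\epsilon}\tanh^2(\ell/2)\ge 1$. If this inequality fails, there is a counterexample of some duration. It follows that the original statement is true when $sR\ge 1/3$ or $\ell\ge 1/2$, but false when $sR$ and $\ell$ are both at most $1/5$. Our theorem proves it for exactly those $s$, $R$, $\ell$ for which it holds at all durations.
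\end{abstract}

\maketitle

\section{Introduction}

This paper gives a short proof of a criterion for two \emph{walks with jumps} in the hyperbolic plane to end at different points, and finds the best constant in that criterion. The walks and the criterion come from DeBlois, Einstein and Victor \cite{DEV}. In their model of a neuron, each jump records an action potential, and the endpoint summarizes the whole spike train. The criterion concerns walks with jump angle $\pi/2$ and without bursts of simultaneous jumps, so we define only these.

\begin{definition}\label{D: walk}
Fix \textbf{initial data}: a point $o\in\Htwo$, a unit tangent vector $\bv$ at $o$, a speed $s>0$, and a jump length $\ell>0$. A \textbf{walk with jumps} is given by a \textbf{duration} $T\ge0$ and \textbf{jump times} $0\le t_1<\dots<t_n\le T$, where $n\geq 0$.

The walker starts at $o$ with heading $\bv$ and moves at speed $s$ along the geodesic in the direction of its heading. At each time $t_i$ it is instantly displaced a distance $\ell$ along the geodesic at angle $\pi/2$ counterclockwise from its heading. The heading is parallel transported throughout. The final position and heading are the \textbf{endpoint} and \textbf{endvector}, and the broken geodesic traced out, jumps included, is the walk's \textbf{path}.
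\end{definition}

The question is how far apart the jump times of two walks must be to guarantee different endpoints. Two conditions from \cite{DEV} make this precise.

\begin{definition}\label{D: resolution}
A walk has \textbf{minimum refractory length} $R>0$ if $t_{i+1}-t_i\ge R$ for all $i<n$. Two walks with the same initial data and duration are \textbf{distinct to resolution} $\epsilon>0$ if their sequences of jump times $(t_1,\dots,t_n)$ and $(t'_1,\dots,t'_m)$ are different, and $|t_i-t_i'|>\epsilon$ for each $i\le\min\{m,n\}$ with $t_i\ne t_i'$.
\end{definition}

Theorem 1.6 of \cite{DEV} asserts that two walks of minimum refractory length $R$ have distinct endpoints if they are distinct to resolution
\begin{equation}\label{old eps}
\epsilon_0=\frac1s\cosh^{-1}\left(\frac{\cosh(sR)+1}{\cosh(sR)-\tanh^2\ell}\right).
\end{equation}
\emph{This statement cannot be proved in full, because it is false when $sR$ and $\ell$ are both small.} Section \ref{S: same} sets up coordinates and constructs the counterexamples. Section \ref{S: distinct} proves the statement in every case where it holds for all durations, and with the least possible resolution. Together they give our main result.

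\begin{theorem}\label{main}
Fix initial data as in Definition \ref{D: walk}, and $R,\epsilon>0$.
\begin{enumerate}
\item[(a)] Suppose that
\begin{equation}\label{criterion}
e^{sR}\left(1-e^{-s\epsilon}\right)+e^{s\epsilon}\tanh^2(\ell/2)\ \ge\ 1.
\end{equation}
Then for every $T>0$, any two walks of duration $T$ and minimum refractory length $R$ that are distinct to resolution $\epsilon$ have distinct endpoints.
\item[(b)] If \eqref{criterion} fails, then for some $T>0$ there are two walks of duration $T$ and minimum refractory length $R$, distinct to resolution $\epsilon$, with the same number of jumps, endpoint and endvector.
\end{enumerate}
\end{theorem}

\begin{cor}\label{old theorem}
For given $s$, $R$ and $\ell$, the assertion of \cite[Theorem 1.6]{DEV} holds for all durations if and only if $\epsilon=\epsilon_0$ satisfies \eqref{criterion}. In particular, it holds if $sR\ge1/3$ or $\ell\ge1/2$, and it fails for some duration if $sR\le1/5$ and $\ell\le1/5$.
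\end{cor}

For fixed $\ell$ and large $sR$, the least $s\epsilon$ satisfying \eqref{criterion} has order $e^{-sR}$, whereas $s\epsilon_0$ has order $e^{-sR/2}$. So in that range Theorem \ref{main}(a) is stronger than the original statement. Section \ref{S: paths} treats the refinement \cite[Theorem 5.4]{DEV}, which concerns entire paths, under the hypothesis \eqref{old ineq} below. Section \ref{S: questions} collects some open questions.

\subsection{Comparison with earlier work}

All statements and numbers quoted from \cite{DEV} refer to the preprint of June 2024. A journal version appeared in 2026; we have not seen its text and make no claim about it.

The proof in \cite{DEV}, the only one we know of, first develops separation properties of the geodesics containing the segments of a path (Lemma 4.1 and Corollary 4.5 there). It then uses the trigonometry of a right triangle and a non-convex hexagon, followed by an induction on angles (Lemmas 5.1 and 5.3). That induction requires the inequality
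\begin{equation}\label{old ineq}
\sinh(s\epsilon)\sqrt{\cosh^2(sR)\cosh^2\ell-1}\ \ge\ 1,
\end{equation}
which the proof of Lemma 5.3 asserts for $\epsilon=\epsilon_0$. This is where the error lies: as $sR$ and $\ell$ tend to $0$, we have $\cosh(s\epsilon_0)\to2$, so the left side tends to $0$.

Our proof of Theorem \ref{main}(a) uses no trigonometry of polygons, and its only computation is one quadratic equation. The idea is to take one jump \emph{backwards} from the endpoint. The resulting point is trapped in a half-plane determined by $R$ and the first jump time, however many jumps the walk has made.

From \cite{DEV} we keep the description of walks by words in isometries, and the reduction to the first jump at which two walks disagree. The counterexamples adapt Propositions 3.4 and 3.5 there, which concatenate two symmetric walks in both orders. Trapping orbits in half-planes is the classical ping-pong method. See Avila--Bochi--Yoccoz \cite{ABY} and Jacques--Short \cite{JS} for its use with semigroups of M\"obius transformations, and Garc\'ia--Lessa \cite{GL} for right-angled paths of fixed step length. The geometry of palindromic words, used in Section \ref{S: palindromes}, is studied by Gilman and Keen \cite{GK}. No result of these papers is needed below.

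\section{Well-resolved walks with the same endpoint}\label{S: same}

\subsection{Coordinates and set-up}\label{S: setup}

After rescaling time we may assume that $s=1$, and we do so in all proofs. We use the upper half-plane model, with $o=i$ and $\bv$ pointing down. Put $\tau=\tanh(\ell/2)\in(0,1)$ and
\[ g_t(z)=e^{-t}z,\qquad f(z)=\frac{z+\tau}{1+\tau z}. \]
Then $g_t$ translates a distance $t$ down the imaginary axis $\gamma$, and $f$ translates a distance $\ell$ to the right along the unit semicircle $\lambda$.

Walking for time $t$ moves $(o,\bv)$ to its image under $g_t$, and jumping moves it to its image under $f$. The rules of motion are invariant under orientation-preserving isometries. So if the walker's position and heading are the image of $(o,\bv)$ under $u$, these two moves replace $u$ by $ug_t$ and $uf$, respectively. Hence the endpoint and endvector of a walk are the image of $(o,\bv)$ under its \emph{word}
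\[ w=g_{t_1}\,f\,g_{t_2-t_1}\,f\cdots f\,g_{T-t_n}, \]
which is $g_T$ if $n=0$.

Jumping as often as the refractory length allows amounts to iterating $h=fg_R$. The next lemma reads \eqref{criterion} in terms of this map.

\begin{lemma}\label{fixed points}
The isometry $h$ has real fixed points $\xi'<0<\xi<1$, with $\xi\xi'=-e^R$. Inequality \eqref{criterion} holds if and only if $e^{-\epsilon}\xi\le\tau$.
\end{lemma}

\begin{proof}
The fixed points are the roots of $p(x)=\tau x^2+(e^R-1)x-\tau e^R$. The first assertion follows, since $p(0)<0$ and $p(1)=(1-\tau)(e^R-1)>0$. Moreover $\xi\le\tau e^{\epsilon}$ if and only if
\[ 0\le p(\tau e^\epsilon)=\tau e^{\epsilon}\left(e^R(1-e^{-\epsilon})+\tau^2e^\epsilon-1\right).\qedhere \]
\end{proof}

\subsection{Commuting palindromes}\label{S: palindromes}

This subsection is not used in the proof of Theorem \ref{main}(a). The maps $g_t$ and $f$ are represented by the symmetric matrices
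\[ \begin{pmatrix}e^{-t}&0\\0&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&\tau\\ \tau&1\end{pmatrix}, \]
so any palindromic word in them also has a symmetric matrix. If two palindromes fix the same real number $x$, their matrices share the eigenvector $(x,1)$, and hence also the orthogonal eigenvector $(1,-x)$. They therefore commute.

\begin{proof}[Proof of Theorem \ref{main}(b)]
By Lemma \ref{fixed points} we have $\tau<e^{-\epsilon}\xi$. In particular $\epsilon<c$, where $c=\ln(1/\tau)$. Both $f$ and $g_t$, for $t\ge0$, are increasing maps of $[0,1]$ into itself, and $h^n(0)$ increases to $\xi$ as $n\to\infty$. Choose $n\ge2$ with $\tau<e^{-\epsilon}h^n(0)$. Since $f(0)=\tau$, we may then choose $a>R+2c$ so large that
\[ f(e^{-a})<e^{-\epsilon}h^n(0). \]
Consider the palindromes
\[ X=g_R\,f\,g_a\,f\,g_R,\qquad Y_t=g_{t+R}\,(fg_R)^n\,g_t. \]
The first maps $[0,1]$ into its subinterval $[e^{-R}\tau,\,e^{-R}f(e^{-a})]$, so it has a fixed point $x$ in that subinterval. For the second,
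\[ Y_\epsilon(x)\ge e^{-R-\epsilon}h^n(0)>x\qquad\text{and}\qquad Y_c(x)\le e^{-R-c}=e^{-R}\tau\le x. \]
By continuity $Y_t(x)=x$ for some $t\in(\epsilon,c]$. For this $t$ we have $XY_t=Y_tX$.

Now $XY_t$ and $Y_tX$ are the words of two walks of duration $a+2t+(n+3)R$. Each has $n+2$ jumps, at the respective times
\begin{gather*}
\bigl(R,\ R+a,\ a+t+3R,\ a+t+4R,\ \dots,\ a+t+(n+2)R\bigr),\\
\bigl(t+R,\ t+2R,\ \dots,\ t+nR,\ 2t+(n+2)R,\ 2t+(n+2)R+a\bigr).
\end{gather*}
Both walks have minimum refractory length $R$. The difference of these sequences is
\[ (-t,\ a-R-t,\ \underbrace{a,\ \dots,\ a}_{n-2},\ a-R-t,\ -t). \]
Since $t>\epsilon$ and $a-R-t>c>\epsilon$, the walks are distinct to resolution $\epsilon$. Their words are equal as isometries, so their endpoints and endvectors agree.
\end{proof}

\section{A sharp criterion for distinct endpoints}\label{S: distinct}

\subsection{Three half-planes}

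Let $P=\{z\in\Htwo:\re z\ge0\}$ and $U=\{z\in\Htwo:|z|\le1\}$, so that $\partial P=\gamma$ and $\partial U=\lambda$. Our first lemma says that jumping drives the endpoint away from $\gamma$, and walking drives it away from $\lambda$.

\begin{lemma}\label{drift}
The endpoint $z$ of a walk with duration $T$ and $n$ jumps lies in $P\cap U$, and
\[ d(z,\gamma)\ge n\ell,\qquad d(z,\lambda)\ge T. \]
The second inequality is strict if $n\ge1$ and $t_1>0$.
\end{lemma}

\begin{proof}
For $t>0$ the map $g_t$ preserves $P$ and $\gamma$, and takes $U$ into itself. The geodesics $\lambda$ and $g_t(\lambda)$ are at distance $t$, realized only along their common perpendicular $\gamma$. For $y\in U$, the shortest arc from $g_t(y)$ to $\lambda$ meets $g_t(\lambda)$. Therefore
\[ d(g_t(y),\lambda)\ge d(y,\lambda)+t, \]
with equality only if $y\in\gamma$. In the same way $f$ preserves $U$ and $\lambda$, takes $P$ into itself, and increases the distance from $\gamma$ of each point of $P$ by at least $\ell$.

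Applying the letters of the walk's word to $o$, from right to left, gives both inequalities. If $n\ge1$ and $t_1>0$, the last letter $g_{t_1}$ is applied to a point off $\gamma$, which makes the second one strict.
\end{proof}

The third half-plane $D$ is the closed region under the semicircle with diameter $[\xi',\xi]$. This semicircle is the axis of $h$, so $h(D)=D$. It meets $\gamma$ at height $\sqrt{-\xi\xi'}=e^{R/2}>1$, so $o\in D$. Finally $\xi'<0<\xi$, so $g_t(D)\subset D$ for all $t\ge0$.

\begin{lemma}\label{trap}
If $w$ is the word of a walk with minimum refractory length $R$ and $n\ge1$ jumps, then $wf^{-1}(o)\in g_{t_1}(D)$. In particular $\re\, wf^{-1}(o)\le e^{-t_1}\xi$.
\end{lemma}

\begin{proof}
Since $fg_R(D)=D$, we have $f^{-1}(o)\in f^{-1}(D)=g_R(D)$. Thus $wf^{-1}(o)$ lies in the image of $D$ under
\[ wg_R=g_{t_1}\,(fg_{t_2-t_1})\cdots(fg_{t_n-t_{n-1}})\,(fg_{T-t_n+R}). \]
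Each factor in parentheses equals $hg_t$ for some $t\ge0$, and so maps $D$ into itself.
\end{proof}

\subsection{Separating the endpoints}\label{S: proof}

We begin with walks that disagree from the outset.

\begin{lemma}\label{case 0}
Suppose \eqref{criterion} holds. Consider two walks of the same duration $T\ge0$. Assume that the first jumps at time $0$, and that the second has minimum refractory length $R$ and no jump in $[0,\epsilon]$. Then their endpoints are distinct.
\end{lemma}

\begin{proof}
Let $w$ and $w'$ be their words. If the second walk has no jumps, then $w'(o)\in\gamma$, whereas $w(o)\notin\gamma$ by Lemma \ref{drift}. So assume that it has a first jump, at time $t_1'>\epsilon$.

If the first walk has exactly one jump, then $w=fg_T$, and Lemma \ref{drift} gives
\[ d(w(o),\lambda)=d(g_T(o),\lambda)=T<d(w'(o),\lambda). \]

Otherwise $w=fu$, where $u$ is the word of a walk with at least one jump. By Lemma \ref{drift}, the closed ball of radius $\ell$ about $u(o)$ lies in $P$. The closed ball of radius $\ell$ about $w(o)$ therefore lies in $f(P)$. This is the half-disk with diameter $[\tau,1/\tau]$, on which $\re z\ge\tau$. But the closed ball of radius $\ell$ about $w'(o)$ contains $w'f^{-1}(o)$, and by Lemmas \ref{trap} and \ref{fixed points},
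\[ \re\, w'f^{-1}(o)\le e^{-t_1'}\xi<e^{-\epsilon}\xi\le\tau. \]
The two balls differ, so their centers do too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Let $k$ be the first index at which the sequences of jump times $(t_i)$ and $(t_i')$ differ, counting the case that one of them has run out. After exchanging the walks if necessary, $t_k$ exists, and either $t_k'>t_k+\epsilon$ or $t_k'$ does not exist. Both words then begin with the word $u$ of the walk with duration $t_k$ and jump times $(t_1,\dots,t_{k-1})$. Cancelling $u$ leaves the words of two walks of duration $T-t_k$, with jump times $(t_i-t_k)_{i\ge k}$ and $(t_i'-t_k)_{i\ge k}$. These have distinct endpoints by Lemma \ref{case 0}, and the original endpoints are their images under the isometry $u$.
\end{proof}

\subsection{The original constant}

It remains to compare \eqref{old eps} with \eqref{criterion}.

\begin{proof}[Proof of Corollary \ref{old theorem}]
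The first assertion is Theorem \ref{main} with $\epsilon=\epsilon_0$. For the others, note that $\epsilon_0$ decreases with $R$ and increases with $\ell$, and that the left side of \eqref{criterion} increases with $\epsilon$.

Suppose $R\ge1/3$, and put $q=e^{-R}<0.72$. Then $q^3+5q<4$, which is equivalent to the second inequality in
\[ \cosh\epsilon_0>1+\frac1{\cosh R}=1+\frac{2q}{1+q^2}>1+\frac{q^2}{2(1-q)}=\cosh\ln(1-q). \]
Hence $e^{-\epsilon_0}<1-q$, and the first term of \eqref{criterion} already exceeds $1$.

Suppose $R<1/3$ and $\ell\ge1/2$. Then $\cosh R<1.06$ and $\tanh^2\ell>0.21$, so $\cosh\epsilon_0>2.06/0.85>2.4$ and $e^{\epsilon_0}>4.5$. As $\tau>0.24$, we obtain $\tau e^{\epsilon_0}>1>\xi$. By Lemma \ref{fixed points}, \eqref{criterion} holds.

Finally suppose $R,\ell\le1/5$. Then $\cosh\epsilon_0<2\cosh^2\ell<17/8$, so $e^{\epsilon_0}<4$. Also $e^R<5/4$ and $\tau<1/10$. The left side of \eqref{criterion} is thus less than $\frac54\cdot\frac34+\frac4{100}<1$.
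\end{proof}

\begin{example}
A counterexample need not have many jumps. Take $s=1$, $e^{-R}=9/10$ and $\tau=1/10$. Then $\cosh\ell=101/99$, so $e^{\epsilon_0}<4$ as above. Iterating $h(x)=(0.9x+0.1)/(1+0.09x)$ gives $h^6(0)>0.43$, so that $\tau<e^{-\epsilon_0}h^6(0)$. The proof of Theorem \ref{main}(b) therefore applies with $n=6$. It gives two walks of eight jumps each that meet the hypotheses of \cite[Theorem 1.6]{DEV} and have the same endpoint.
\end{example}

\section{Paths that do not meet again}\label{S: paths}

Theorem 5.4 of \cite{DEV} asserts that, at resolution $\epsilon_0$, two paths never meet again once they have parted. This implies that the endpoints differ, so it also fails when $sR,\ell\le1/5$. Here we give a direct proof under \eqref{old ineq}, the inequality on which the original argument relies. Nothing above depends on this section.

\begin{proposition}\label{paths}
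Fix initial data as in Definition \ref{D: walk}, and $R,\epsilon>0$ satisfying \eqref{old ineq}. Suppose two walks of the same duration and minimum refractory length $R$ are distinct to resolution $\epsilon$. Then the intersection of their paths is their common initial part, which ends at the first point where one walk jumps and the other does not.
\end{proposition}

\begin{proof}
Cancel the common initial part as in Section \ref{S: proof}. The first walk now jumps at time $0$, the second has no jump in $[0,\epsilon]$, and we must show that the paths meet only at $o$. Every vertex of a path is the endpoint of a walk, so by Lemma \ref{drift} and convexity every path lies in $P\cap U$. Hence the first path lies in $\lambda\cup f(P)$. The second runs down $\gamma$ and, if it jumps, continues within $g_{t_1'}(U)$, so it meets $\lambda$ only at $o$. It remains to show that it avoids $f(P)$.

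Pass to the hyperboloid model, in which $f(P)=\{z:\langle z,\nu\rangle\le0\}$ for a unit spacelike vector $\nu$. Along the second path, let $a$, $b$, $c$ be the Lorentz products of $\nu$ with the position, the heading, and the heading rotated counterclockwise by $\pi/2$. These three vectors form an orthonormal frame, so $b^2+c^2=1+a^2$. At $o$ we have $(a,b,c)=(\sinh\ell,0,-\cosh\ell)$. Walking a distance $r$ fixes $c$ and acts by
\[ (a,b)\mapsto(a\cosh r+b\sinh r,\ a\sinh r+b\cosh r). \]
Moving a distance $r$ along a jump fixes $b$ and acts on $(a,c)$ by the same formula.

Suppose $a$ vanishes somewhere on the path, and let $z$ be the first such point. Up to $z$ the quantity $b$ is nondecreasing, hence nonnegative, so $a$ does not decrease during walking. Thus $z$ is reached during a jump, say the $k$th. Write $a_j,b_j$ for the values at the start of the $j$th jump. At $z$ we have $a=0$ and $c^2=1-b_k^2$. Moving back a distance at most $\ell$ gives $a_k^2\le(1-b_k^2)\sinh^2\ell$, that is,
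\begin{equation}\label{crossing}
a_k^2+b_k^2\sinh^2\ell\le\sinh^2\ell.
\end{equation}
This is false for $k=1$, since $a_1=\sinh\ell\cosh t_1'$. If $k\ge2$, the preceding walk segment has length at least $R$ and starts with $a>0$ and $b\ge b_1$. So $a_k\ge b_1\sinh R$ and $b_k\ge b_1\cosh R$. Since $b_1=\sinh\ell\sinh t_1'>\sinh\ell\sinh\epsilon$, inequality \eqref{old ineq} gives
\[ a_k^2+b_k^2\sinh^2\ell\ \ge\ b_1^2\left(\cosh^2R\cosh^2\ell-1\right)>\sinh^2\ell, \]
contradicting \eqref{crossing}. Hence $a>0$ along the whole path.
\end{proof}

\section{Further Questions}\label{S: questions}

Theorem \ref{main} settles the endpoint problem for right-angled walks when the duration and the number of jumps are unrestricted. We leave the following open.
\begin{enumerate}
\item What is the least resolution for which the conclusion of Proposition \ref{paths} holds? We have shown that \eqref{old ineq} is sufficient, and Theorem \ref{main}(b) shows that \eqref{criterion} is necessary.
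\item How much can \eqref{criterion} be relaxed if the duration or the number of jumps is bounded in advance, as it would be for a neuron observed over a short interval?
\item What replaces \eqref{criterion} for other jump angles? Both Lemma \ref{drift} and the symmetry of the matrices in Section \ref{S: palindromes} were obtained here for angle $\pi/2$ only.
\end{enumerate}

\end{document}
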